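# The price of the output dimension in the sensitivity analysis of bounded low-order models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=f(X_1,\ldots,X_p)$, where the inputs are independent and $f$ takes values in a Hilbert space of dimension $k\le\infty$. Gamboa, Janon, Klein and Lagnoux proved that, for bounded $Y$, one generalized Sobol index can be estimated from a number of runs of $f$ that does not depend on $k$. We show that this fails when the indices are estimated together, and we determine the price of the dimension. We assume that $\|Y\|\le1$, that the variance exceeds a fixed small constant, and that the interactions have bounded order. We require a fixed small total absolute error. Put $n=\min(k,p)$. For continuous or balanced two-level inputs, the first-order indices cost $n^{1/2}$ runs with a sequential design and $n^{2/3}$ runs with a fixed design. For chaos expansions with a fixed number of bounded basis functions per input, the indices up to order $\ell\ge2$ cost $n^{\ell-1/2}$ runs with either kind of design. The upper and lower bounds agree up to constants and a factor $\log(ep/n)$, hence up to constants for functional outputs.

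**Keywords:** Sobol indices, vector output, functional output, minimax lower bounds, sequential design, Pick and Freeze method.

**Mathematics Subject Classification:** 62G05, 62C20, 62L05.

## 1 Introduction

A computer code often has many uncertain inputs and returns a long vector or a curve. Global sensitivity analysis divides the variance of this output among the inputs, and the shares are the Sobol indices [17]. For outputs in a Hilbert space, Gamboa, Janon, Klein and Lagnoux [9] define them as ratios of traces of covariance operators (see also [10]). They estimate them by the Pick and Freeze method and prove a concentration inequality [9, Section 5.3]. This inequality involves the model only through the ratio between the variance and a bound on $\|Y\|^2$. For one index, therefore, a curve is no more expensive than a number.

In practice one wants to know how the variance is divided among all the inputs. When each share is of order $1/p$, a small absolute error on each index says nothing, and the natural loss is the sum of the absolute errors. Applied to each input in turn, the scheme of [9] uses more than $p$ runs. Replicated designs [19] and rank statistics [8] reuse the same runs for all first-order indices, but their guarantees concern a fixed number of indices.

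For scalar outputs, far fewer than $p$ runs can suffice. Eskenazis and Ivanisvili [6] recover a bounded polynomial of fixed degree on $\{-1,1\}^p$, and hence all its indices, from $O(\log p)$ runs. See [3] for larger finite alphabets. Together with [9], this suggests that the same cost might hold for vector outputs.

Our first aim is to prove that no estimator achieves this. Our second is to build estimators that attain the lower bounds. For bounded functional outputs with interactions of bounded order, at fixed accuracy, the first-order indices turn out to cost $p^{1/2}$ runs. No sparsity or smoothness is needed. Designs chosen in advance, such as the usual Pick and Freeze design, need $p^{2/3}$ runs, and this is also sharp. Recovering the model itself would take order $p$ runs, even in the linear case.

The closest phenomenon we know of occurs in joint support recovery. There, correlations between $N$ measurements can identify more than $N$ active sources [14]. Ramesh, Murthy and Tyagi [16] show that, up to logarithms, $M/\sqrt k$ measurements of each of $k$ random vectors are necessary and sufficient to find a common support of size $M$. Their model is linear, with independent random coefficients and independent random measurement matrices. Proposition 4.1 has the same scaling but holds for every sequential design. Our upper bounds hold for deterministic nonlinear models, whose effects may be strongly correlated in the output space. Such correlations are the cause of the exponent $2/3$.

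Section 2 explains the exponents on two examples, and Section 3 states the results. Section 4 contains the lower bounds. Sections 5 and 6 construct the fixed and the sequential estimators for finite expansions. Section 7 extends them to general inputs and completes the proofs.

## 2 Motivation

The following two examples are informal, and the proofs do not rely on them.

**Example 2.1.** Let $Y=\sum_jX_ja_j$, where the $X_j$ are independent random signs. If $k=1$, then $|Y|\le1$ means $\sum_j|a_j|\le1$. The inputs outside the $r$ largest carry a variance of at most $1/r$, so boundedness forces sparsity.

If $k\ge p$, take orthogonal vectors $a_j$ with $\sum_j\|a_j\|^2=1$. Then $\|Y\|=1$, and the indices $S_j=\|a_j\|^2$ form an arbitrary probability vector. Sparsity is lost. On the other hand,
$$\langle f(x),f(x')\rangle=\sum_jS_jx_jx_j',$$
so $N$ runs give about $N^2/2$ equations for the $p$ indices. This suggests a cost of $p^{1/2}$.

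**Example 2.2.** Add to the last model $r$ strong inputs. Suppose that they carry half of the variance and act along random directions of an unknown space of dimension $r$. They perturb each scalar product by about $r^{-1/2}$. Averaging over all pairs of runs brings this below $1/p$ only if $N\gtrsim p/\sqrt r$. Learning the unknown space and projecting it out requires $N\gtrsim r$. For $r=p^{2/3}$, both methods cost $p^{2/3}$ runs. A sequential design can instead find the strong inputs and freeze them.

## 3 The cost of a sensitivity analysis

### 3.1 Definitions

The inputs $X_j\in E_j$ are independent with known laws, and $p\ge2$. The output lies in a real separable Hilbert space $\mathbb H$ of dimension $k$. Throughout,
$$n=\min(k,p).$$
Write the Hoeffding decomposition as $Y=\sum_{\mathbf v}f_{\mathbf v}(X_{\mathbf v})$, and let $\Sigma$ be the covariance operator of $Y$. For $\mathbf v\ne\emptyset$, put
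$$V_{\mathbf v}=\mathbb E\|f_{\mathbf v}\|^2,\qquad S_{\mathbf v}=\frac{V_{\mathbf v}}{\operatorname{Tr}\Sigma}.$$
The index of a group $\mathbf u$ in [9] is $S^{\mathbf u}=\sum_{\emptyset\ne\mathbf v\subset\mathbf u}S_{\mathbf v}$.

Fix $\nu>0$. Let $\mathcal F_d$ be the class of measurable models such that
$$\|Y\|\le1\ \text{a.s.},\qquad \operatorname{Tr}\Sigma\ge\nu,\qquad f_{\mathbf v}=0\ \text{ for }|\mathbf v|>d.$$
The concentration inequality of [9] is uniform under the first two conditions.

We also consider truncated chaos expansions. For each $j$, fix $q$ centred orthonormal functions $\varphi_{j,1},\ldots,\varphi_{j,q}$ of $X_j$, bounded by $B$, and put $\varphi_{j,0}=1$. Let $\varphi_\alpha=\prod_j\varphi_{j,\alpha_j}$, and let $|\alpha|$ be the number of nonzero entries of $\alpha$. The class $\mathcal C_d$ consists of the models in $\mathcal F_d$ of the form
$$f=\sum_{|\alpha|\le d}c_\alpha\varphi_\alpha,\qquad c_\alpha\in\mathbb H.\tag{1}$$
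This covers polynomials of uniform inputs, as well as factors with finitely many equally likely levels.

A *sequential procedure* chooses $N$ input points one at a time, using a random seed and the previous outputs, and observes $f$ exactly at these points. It has a *fixed design* if the points depend on the seed only. Its risk of order $\ell$ on a class $\mathcal F$ is
$$\sup_{f\in\mathcal F}\ \mathbb E\sum_{1\le|\mathbf v|\le\ell}|\widehat S_{\mathbf v}-S_{\mathbf v}|.$$

**Definition 3.1.** The costs $N_\ell^{\rm seq}(\mathcal F)$ and $N_\ell^{\rm fix}(\mathcal F)$ are the least numbers of runs with which a sequential procedure, respectively one with a fixed design, has risk at most $\varepsilon$.

**Remark 3.1.** All the vectors that we estimate satisfy $\|\cdot\|_1\le1$. If an estimate has norm larger than $2$, we replace it by $0$. This never increases the error, and it bounds the error by $3$.

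### 3.2 Main results

The lower bounds in the first theorem use the following assumption. It holds for continuous real inputs and for balanced two-level inputs.

**(H)** Each $E_j$ contains a set of probability $1/2$.

**Theorem 3.1.** *Let $d\ge1$, $0<\varepsilon\le1/4$ and $0<\nu\le1/20$. Under (H),*
$$c\,n^{1/2}\le N_1^{\rm seq}(\mathcal F_d)\le C\,n^{1/2}\log(ep/n),$$
$$c\,n^{2/3}\le N_1^{\rm fix}(\mathcal F_d)\le C\,n^{2/3}\log(ep/n).$$
*Here $c>0$ is absolute and $C$ depends only on $d,\nu,\varepsilon$. The upper bounds hold for arbitrary input laws.*

For interactions, sequential designs no longer improve the exponent.

**Theorem 3.2.** *Let $2\le\ell\le d$, $0<\varepsilon\le1/4$ and $0<\nu\le B^{-2\ell}/20$. Then*
$$c\,n^{\ell-1/2}\le N_\ell^{\rm seq}(\mathcal C_d)\le N_\ell^{\rm fix}(\mathcal C_d)\le C\,n^{\ell-1/2}\log(ep/n).$$
*Here $c>0$ depends only on $\ell$, and $C$ only on $d,q,B,\nu,\varepsilon$. An i.i.d. sample of $(X,Y)$ attains the upper bound.*

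Theorem 3.1 also gives the cost of making the guarantee of [9] uniform in $\mathbf u$ for additive models.

**Corollary 3.1.** *For $d=1$ and $\varepsilon\le1/16$, Theorem 3.1 remains true for the loss $\max_{\mathbf u}|\widehat S^{\mathbf u}-S^{\mathbf u}|$.*

*Proof.* Here $S^{\mathbf u}=\sum_{j\in\mathbf u}S_j$, which gives the upper bounds. Conversely, given estimates $\widehat S^{\mathbf u}$, choose a probability vector $\widetilde S$ whose sums over groups are uniformly closest to them. These sums differ from the $S^{\mathbf u}$ by at most twice the loss. Hence $\|\widetilde S-S\|_1$ is at most four times the loss. ∎

**Remark 3.2.** The bounds of Theorem 3.1 match up to constants when $k\ge p$. The upper bounds are also sharp when $k$ is fixed. Indeed, let $f$ be a fixed unit vector multiplied by a balanced sign that depends on one unknown input. Risk $1/4$ identifies this input with probability at least $3/4$. Each run gives one bit, so $2^N\ge3p/4$.

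## 4 Lower bounds

In this section we use only the first $n$ inputs and a subspace $\mathbb R^n\subset\mathbb H$, except in Section 4.4. We write $\xi_j$ for a centred function of $X_j$ with variance $1$ and $|\xi_j|\le B$. Under (H) we take a sign, so that $B=1$. For $\mathcal C_d$ we take $\xi_j=\varphi_{j,1}$.

### 4.1 Two tools

The first tool is a form of Assouad's lemma.

**Lemma 4.1.** *Consider $M$ nonempty sets $\mathbf v$ of size at most $\ell$, independent fair bits $w_{\mathbf v}$, a random model $f$, and $a>0$. For a given procedure, let $\Delta_{\mathbf v}$ be the total variation distance between the laws of the seed and outputs given $w_{\mathbf v}=0$ and given $w_{\mathbf v}=1$. Then the risk on $\mathcal F$ is at least*
$$\frac a2\Big(1-\frac1M\sum_{\mathbf v}\Delta_{\mathbf v}\Big)-a\,\mathbb P(f\notin\mathcal F)-\mathbb E\sum_{\mathbf v}\min\Big(\Big|S_{\mathbf v}-\frac{aw_{\mathbf v}}M\Big|,\frac aM\Big).\tag{2}$$

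*Proof.* Let $\pi$ be the projection of $\mathbb R$ onto $[0,a/M]$. By the definition of total variation,
$$\mathbb E\Big|\pi(\widehat S_{\mathbf v})-\frac{aw_{\mathbf v}}M\Big|\ge\frac a{2M}(1-\Delta_{\mathbf v}).$$
The sum $\sum_{\mathbf v}|\pi(\widehat S_{\mathbf v})-\pi(S_{\mathbf v})|$ is bounded both by the loss and by $a$. Moreover, $|\pi(S_{\mathbf v})-aw_{\mathbf v}/M|$ is bounded by the minimum in (2). The triangle inequality gives the result. ∎

By convexity, we may bound $\Delta_{\mathbf v}$ by conditioning on variables independent of $w_{\mathbf v}$ and then averaging.

The second tool is the usual rotation argument for matrix–vector queries (see, for instance, [18]). Let $G$ be a standard Gaussian matrix with $M$ columns. Let $e_1,e_2,\ldots$ be orthonormal, put $\zeta_t=Ge_t$, and suppose that $e_t$ is a function of $\zeta_1,\ldots,\zeta_{t-1}$. By induction and rotation invariance, the $\zeta_t$ are independent standard Gaussian vectors. Given the first $t$ of them, column $i$ of $G$ has law
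$$\mathcal N\big(m_{i,t},(1-h_{i,t})\mathrm{Id}\big),\qquad m_{i,t}=\sum_{s\le t}e_{s,i}\zeta_s,\quad h_{i,t}=\sum_{s\le t}e_{s,i}^2.\tag{3}$$
Note that $\sum_ih_{i,t}=t$.

### 4.2 Sequential designs

**Proposition 4.1.** *Let $1\le\ell\le d$, $M=\binom n\ell$ and $\nu\le B^{-2\ell}/20$. Every sequential procedure with $N\le M/(200\sqrt n)$ runs has risk of order $\ell$ at least $4/5-o(1)$ as $n\to\infty$. This holds on $\mathcal C_d$, and on $\mathcal F_d$ under (H).*

*Proof.* **Step 1: the model.** Let $\mathbf v$ range over the $\ell$-subsets of $\{1,\ldots,n\}$. Given the bits, draw independent vectors $Z_{\mathbf v}\sim\mathcal N(0,\sigma_{\mathbf v}^2\mathrm{Id}_n)$, where $\sigma_{\mathbf v}^2=1$ if $w_{\mathbf v}=1$ and $\sigma_{\mathbf v}^2=1/n$ otherwise. Set
$$f=\frac1{3B^\ell\sqrt{nM}}\sum_{\mathbf v}Z_{\mathbf v}\prod_{j\in\mathbf v}\xi_j.$$
The norm is convex in each $\xi_j$, so its maximum on $[-B,B]^n$ is attained at a vertex. At each vertex, $\|f\|^2$ is stochastically smaller than $\chi_n^2/(9n)$. Since $\mathbb P(\chi_n^2>9n)\le e^{-2n}$, we have $\sup\|f\|\le1$ with probability at least $1-2^ne^{-2n}$.

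Put $s_{\mathbf v}=\|Z_{\mathbf v}\|^2/n$ and $\bar s=M^{-1}\sum s_{\mathbf v}$. Then $\mathbb E|s_{\mathbf v}-w_{\mathbf v}|\le\sqrt{2/n}$, and $\bar s\to1/2$ in $L^1$. Furthermore,
$$\operatorname{Tr}\Sigma=\frac{\bar s}{9B^{2\ell}},\qquad \sum_{\mathbf v}\Big|S_{\mathbf v}-\frac{2s_{\mathbf v}}M\Big|=|1-2\bar s|.$$
Hence the last two terms of (2) tend to zero for $a=2$.

**Step 2: the information on one bit.** Fix the seed. A run reveals the product of the matrix $Z=(Z_{\mathbf v})$ with a vector of $\mathbb R^M$. We allow the procedure to choose arbitrary vectors. We may assume that they are linearly independent, since a redundant query can be replaced by a new one.

Fix $w$ and a set $\mathbf v$ with $w_{\mathbf v}=1$. Let $\mathbb P$ be the resulting law of $Z$, and let $\mathbb P'$ be its law after this bit is changed. Write $Z=G\operatorname{diag}(\sigma)$. Multiply the queries by $\operatorname{diag}(\sigma)$ and orthonormalize them. Under $\mathbb P$ we are then in the setting of (3). We omit the index $\mathbf v$ from $m_t$ and $h_t$.

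The density of $\mathbb P'$ with respect to $\mathbb P$ is $n^{n/2}\exp(-(n-1)\|Z_{\mathbf v}\|^2/2)$. Integrating it against (3) gives the likelihood ratio of the first $t$ outputs:
$$L_t=(1-\kappa h_t)^{-n/2}\exp\Big(-\frac{\kappa\|m_t\|^2}{2(1-\kappa h_t)}\Big),\qquad\kappa=1-\frac1n.$$

Put $\bar h=1/(10\sqrt n)$, and let $\tau$ be the last $t\le N$ with $h_t\le\bar h$. It is a stopping time, because $h_{t+1}$ is known at time $t$. Since $\|m_t\|^2-nh_t$ is a martingale, $\mathbb E\|m_\tau\|^2=n\,\mathbb Eh_\tau$. Using $\log(1-x)\le-x$, we obtain
$$\mathbb E(-\log L_\tau)\le\frac{n\kappa}2\Big(\frac1{1-\bar h}-1\Big)\mathbb Eh_\tau\le n\bar h^2=\frac1{100}.$$
By Pinsker's inequality, the laws of the stopped outputs are at distance at most $1/10$. On $\{\tau=N\}$ nothing is lost by stopping. The laws of all $N$ outputs are therefore at distance at most
$$\frac1{10}+\mathbb P(\tau<N)\le\frac1{10}+\frac{\mathbb Eh_N}{\bar h}.$$

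**Step 3: averaging.** We have $\sum_{\mathbf v}h_{\mathbf v,N}=N$ for every $w$, and conditioning on $w_{\mathbf v}=1$ costs a factor $2$. Thus
$$\frac1M\sum_{\mathbf v}\Delta_{\mathbf v}\le\frac1{10}+\frac{2N}{M\bar h}\le\frac15.$$
Lemma 4.1 concludes the proof. ∎

**Remark 4.1.** If all the bits equal $1$, formula (3) shows that a fraction $1-N/M$ of the prior variance of $Z$ remains after $N$ runs. Recovering the coefficients thus takes order $n^\ell$ runs, which is more than their squared norms require.

### 4.3 Fixed designs

**Proposition 4.2.** *Assume (H) and $\nu\le1/20$, and put $r=\lfloor n^{2/3}\rfloor$. Every procedure with a fixed design of $N\le r/20$ runs has first-order risk at least $4/15-o(1)$ on $\mathcal F_1$, as $n\to\infty$.*

*Proof.* **Step 1: the model.** Draw independently a uniform $r$-subset $H$ of $\{1,\ldots,n\}$, fair bits $w_1,\ldots,w_n$, standard Gaussian vectors $\gamma_j\in\mathbb R^r$, and a uniform orthogonal matrix $O$ of size $n$. Let $(e_j)_{j\notin H}$ be an orthonormal basis of $\mathbb R^{n-r}$. Set
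$$f=\frac1{\sqrt{10}}\,O\Big(\frac1r\sum_{j\in H}\xi_j\gamma_j\ \oplus\ \frac1{\sqrt n}\sum_{j\notin H}w_j\xi_je_j\Big).$$
With probability at least $1-2^re^{-2r}$, the first block has norm at most $3$ for all signs. The second block has norm at most $1$. Moreover, $10\operatorname{Tr}\Sigma\to3/2$ in probability, and
$$S_j=\frac{w_j}{10\,n\operatorname{Tr}\Sigma}\qquad(j\notin H).$$
Since $r=o(n)$, the last two terms of (2) tend to zero for $M=n$ and $a=2/3$.

**Step 2: a shifted Wishart matrix.** Fix the seed, and let $a_j\in\mathbb R^N$ list the values of $\xi_j$ on the design. Because of $O$, the outputs carry no more information than their Gram matrix. Up to the factor $1/10$, this matrix is
$$\frac W{r^2}+\frac1n\sum_{j\notin H}w_ja_ja_j^t.$$
Given $H$, the matrix $W$ is Wishart with $r$ degrees of freedom and scale $K_H=\sum_{i\in H}a_ia_i^t$.

Condition on $H$ and on the bits other than $w_j$. If $j\in H$, this bit has no effect. If $j\notin H$, it suffices to bound the total variation distance $\delta(H,j)$ between $W$ and $W+(r^2/n)a_ja_j^t$. Put
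$$h=a_j^tK_{H\cup\{j\}}^+a_j,$$
where $+$ denotes the pseudoinverse. We claim that $\delta(H,j)\le4h$. This is clear if $h>1/2$.

If $h\le1/2$, then $a_j$ lies in the range of $K_H$, and the Sherman–Morrison formula gives $a_j^tK_H^+a_j=h/(1-h)\le2h$. After a linear change of coordinates on this range, $W$ is a standard Wishart matrix of size $N'\le N$. The shift then adds a number $t\le2hr^2/n$ to its first diagonal entry.

The Schur complement $W_{11}-W_{12}W_{22}^{-1}W_{21}$ has law $\chi^2_{r-N'+1}$ and is independent of $(W_{12},W_{22})$ [12, Theorem 3.2.10]. The shift changes only this complement. For $m\ge2$, the $\chi_m^2$ density is unimodal and bounded by $m^{-1/2}$, so a translation by $t$ moves it by at most $t/\sqrt m$ in total variation. Since $r^{3/2}\le n$,
$$\delta(H,j)\le\frac{2hr^2}{n\sqrt{r-N}}\le4h.$$

**Step 3: averaging.** Choose $j$ uniformly outside $H$. Given $H'=H\cup\{j\}$, it is uniform in $H'$. The vectors $a_i$ do not depend on $H$, because the design is fixed. Since
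$$\sum_{i\in H'}a_i^tK_{H'}^+a_i=\operatorname{rank}K_{H'}\le N,$$
we get $\mathbb Eh\le N/r$. Hence $n^{-1}\sum_j\Delta_j\le4N/r\le1/5$, and Lemma 4.1 applies. ∎

### 4.4 About the assumptions

A cost below order $p$ is impossible if we drop the bound on the interactions. It is also impossible if we replace boundedness by a fourth moment condition.

**Proposition 4.3.** *Assume (H), $k=1$ and $\nu,\varepsilon\le1/20$. For large $p$, we have $N_1^{\rm seq}>p/2$ on $\mathcal F_p$, and also on the class of centred additive models with $\mathbb EY^4\le3(\mathbb EY^2)^2$.*

*Proof.* Draw $a\sim\mathcal N(0,\mathrm{Id}_p/p)$. Take $f=\sin\langle a,\xi\rangle$ for the first class and $f=\langle a,\xi\rangle$ for the second. In the first case,
$$V_j=\sin^2a_j\prod_{i\ne j}\cos^2a_i,\qquad \operatorname{Var}Y=\frac12\Big(1-\prod_i\cos2a_i\Big).$$
In probability, $\max_j|a_j|\to0$ and $\|a\|\to1$. So in both cases $f$ lies in its class with probability tending to $1$. By uniform integrability, $\mathbb E\sum_j|S_j-c_*a_j^2|\to0$, with $c_*=1/\sinh1$ and $c_*=1$ respectively.

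Reveal $\langle a,\xi\rangle$ at each of $N\le p/2$ runs. By (3), the $a_j$ are conditionally Gaussian, with variances $\sigma_j^2$ whose sum is at least $1/2$. A quadratic polynomial $Q$ of a Gaussian variable satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$, hence $\mathbb E|Q|\ge(\mathbb EQ^2)^{1/2}/9$. Every estimate of $a_j^2$ therefore has conditional mean absolute error at least $\sqrt2\sigma_j^2/9$. By Remark 3.1, the risk is at least $c_*\sqrt2/18-o(1)$, which exceeds $1/20$ for large $p$. ∎

## 5 Estimation from a fixed design

In this section $f$ has the form (1) and $\|Y\|\le1$. The letter $C$ denotes constants that depend only on $d,q,B$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\preceq$ for the order on symmetric operators.

### 5.1 Estimating a squared norm

Both of our estimators use the classical U-statistic for the squared norm of a mean (see, for instance, [2]).

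**Lemma 5.1.** *Let $W_1,\ldots,W_m$, $m\ge2$, be bounded i.i.d. vectors with $\mathbb E(W_1\otimes W_1)\preceq\Gamma$. Put $\theta=\|\mathbb EW_1\|^2$, and let $\eta\ge\|\Gamma\|_{\rm HS}/m$.*

1. *The statistic $U=\frac1{m(m-1)}\sum_{s\ne t}\langle W_s,W_t\rangle$ has mean $\theta$ and variance at most $4(\theta\eta+\eta^2)$.*
2. *Let $\widetilde U$ be the median of an odd number $L\ge3$ of independent copies of $U$, and put $\widehat\theta=(\widetilde U-13\eta)_+$. For every $a\in[1/2,1]$,*
$$\mathbb E|\widehat\theta-\theta|\le28\,\theta^a\eta^{1-a}+6\eta\,2^{-L}.$$

*Proof.* Let $\mu$ and $K$ be the mean and covariance of $W_1$. Expanding around $\mu$ gives
$$\operatorname{Var}U=\frac4m\langle\mu,K\mu\rangle+\frac2{m(m-1)}\|K\|_{\rm HS}^2.$$
Since $0\preceq K\preceq\Gamma$, the first claim follows.

Put $\sigma^2=4(\theta\eta+\eta^2)$. For the median to deviate from $\theta$, at least half of the copies must do so. Chebyshev's inequality thus gives $\mathbb P(|\widetilde U-\theta|>t\sigma)\le(2/t)^L$. Integrating,
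$$\mathbb E(|\widetilde U-\theta|-4\sigma)_+\le2^{1-L}\sigma.$$
If $\theta\ge\eta$, then $\sigma\le3\sqrt{\theta\eta}$, and the error is at most $5\sigma+13\eta\le28\sqrt{\theta\eta}$. If $\theta<\eta$, then $\sigma\le3\eta$ and $\theta+4\sigma\le13\eta$, so the error is at most $\theta+6\eta2^{-L}$. Both bounds imply the second claim. ∎

### 5.2 Sparsity in a subspace of outputs

Fix $\ell\le d$ and put $a=\ell/(\ell+1)$. We recall two facts about a real polynomial $h$ of degree at most $d$ on a discrete cube. Its homogeneous part of degree $j$ is bounded by $(d^j/j!)\|h\|_\infty$ (see [6, Section 3]). If its degree is at most $\ell$, its coefficients satisfy the Bohnenblust–Hille inequality $\sum_A|\widehat h_A|^{2a}\le C_\ell\|h\|_\infty^{2a}$ [1, 4]. Together, for degree at most $d$, these give
$$\sum_{|A|\le\ell}|\widehat h_A|^{2a}\le C\|h\|_\infty^{2a}.\tag{4}$$
The idea of combining such an inequality with thresholding is due to [6]. The reduction to the cube in the next proof is of the kind used in [20].

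**Lemma 5.2.** *If $Q$ is an orthogonal projection with $\min(\operatorname{rank}Q,p)\le r$, then*
$$\sum_{1\le|\alpha|\le\ell}\|Qc_\alpha\|^{2a}\le Cr^a.$$

*Proof.* There are at most $Cp^\ell$ terms, and $\sum\|c_\alpha\|^2\le1$. If $p\le r$, Hölder's inequality is enough.

Otherwise $\operatorname{rank}Q\le r$. For $\gamma\in\mathbb H$ and $\sigma\in\{-1,1\}^{pq}$, set
$$h(\sigma)=\mathbb E\Big[\langle\gamma,Y\rangle\prod_{j=1}^p\Big(1+\frac1{qB}\sum_{i=1}^q\sigma_{j,i}\varphi_{j,i}(X_j)\Big)\Big].$$
The product is a probability density, so $\|h\|_\infty\le\|\gamma\|$. The polynomial $h$ has degree at most $d$, and its coefficients are $(qB)^{-|\alpha|}\langle\gamma,c_\alpha\rangle$. Apply (4) and average over a standard Gaussian vector $\gamma$ in the range of $Q$. The result follows, since $\mathbb E|\langle\gamma,c_\alpha\rangle|^{2a}$ is a constant multiple of $\|Qc_\alpha\|^{2a}$ and $\mathbb E\|\gamma\|^{2a}\le r^a$. ∎

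### 5.3 The estimator

We use a pilot sample to separate the dominant output directions, as is done in trace estimation [11]. Here we do so at every scale. In a small subspace the coefficients are sparse, and outside it the covariance has a small Hilbert–Schmidt norm.

**Proposition 5.1.** *Let $\beta\in(0,1)$ and $R\in[1,n]$. The numbers $\|c_\alpha\|^2$, $1\le|\alpha|\le\ell$, can be estimated with expected total absolute error at most $C\beta$ from an i.i.d. sample of size at most*
$$R+C_\beta\,n^\ell R^{-1/2}\log(ep/n).$$
*The constant $C_\beta$ depends only on $d,q,B,\beta$.*

*Proof.* Put $\Gamma=\mathbb E(Y\otimes Y)$.

**Step 1: one subspace.** Let $Q$ and $r\in[1,p]$ be as in Lemma 5.2, and suppose that $\|Q\Gamma Q\|_{\rm HS}\le\psi$. For $\delta\in(0,1)$, apply Lemma 5.1 to the vectors $W=\varphi_\alpha(X)QY$, with
$$\eta=\delta^{\ell+1}r^{-\ell},\qquad m=2+\lceil B^{2\ell}\psi/\eta\rceil.$$
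Take for $L$ the least odd integer such that $L\ge3$ and $2^L\ge(p/r)^\ell$. The same $mL$ runs serve for every $\alpha$. The expected total error on the numbers $\|Qc_\alpha\|^2$ is at most
$$Cr^a\eta^{1-a}+Cp^\ell\eta2^{-L}\le C\delta.$$

**Step 2: splitting the output space.** Define $T$ by $2^T\le R<2^{T+1}$, and draw $2^T$ pilot outputs. For $1\le s\le T$, let $\Pi_s$ be the projection onto the span of the first $2^s$ of them. Put $\Pi_0=0$, $\Pi_{T+1}=\mathrm{Id}$ and $Q_s=\Pi_{s+1}-\Pi_s$. Then
$$\|c_\alpha\|^2=\sum_{s=0}^T\|Q_sc_\alpha\|^2.$$
Lemma 5.2 applies to $Q_s$ with $r_s=2^{s+1}$ for $s<T$, and with $r_T=n$.

For $s\ge1$, let $\widehat\Gamma_s$ be the mean of $Y\otimes Y$ over the first $2^s$ pilot outputs. Since $Q_s\widehat\Gamma_sQ_s=0$,
$$\mathbb E\|Q_s\Gamma Q_s\|_{\rm HS}^2\le\mathbb E\|\Gamma-\widehat\Gamma_s\|_{\rm HS}^2\le2^{-s}.$$
The bound $2^{-s}$ also holds for $s=0$, because $\|\Gamma\|_{\rm HS}\le1$.

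Put $\delta_s=\beta(T-s+1)^{-2}$ and $\psi_s=2^{-s/2}/\delta_s$. Outside an event of probability at most $\sum_s\delta_s^2\le2\beta$, we have $\|Q_s\Gamma Q_s\|_{\rm HS}\le\psi_s$ for every $s$. Apply Step 1 to each $Q_s$ with fresh runs and parameters $r_s,\psi_s,\delta_s$, and add the estimates. By Remark 3.1, the expected error is at most $C\beta$.

**Step 3: the cost.** Subspace $s$ uses at most $C\delta_s^{-\ell-2}2^{-s/2}r_s^\ell\log(ep/r_s)$ runs. For $s<T$, these numbers decrease geometrically in $T-s$, up to a polynomial factor. Their sum is at most $C_\beta R^{\ell-1/2}\log(ep/R)$. The function $x^\ell\log(ep/x)$ increases on $[1,p]$. So this sum and the term $s=T$ are both at most $C_\beta n^\ell R^{-1/2}\log(ep/n)$. ∎

## 6 A sequential Pick and Freeze scheme

In this section each input is a block of $b$ independent random signs, which we call bits. A model of order $d$ is then a polynomial
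$$g=\sum_{|A|\le D}\widehat g_A\chi_A\quad\text{on }\{-1,1\}^P,\qquad P=bp,\quad D=bd,$$
where $\chi_A(x)=\prod_{i\in A}x_i$. We assume $\|g\|\le1$. Constants $C$ and $C_0$ depend only on $b$ and $d$.

### 6.1 The effect of freezing the influential inputs

Put $\partial_ig=\sum_{A\ni i}\widehat g_A\chi_{A\setminus\{i\}}$. The influence of bit $i$ is $I_i=\mathbb E\|\partial_ig\|^2$. By Parseval's identity, $I_i\le1$ and $\sum_iI_i\le D$. For a set $J$ of bits, define
$$\Theta_J=\sum_{i\in J}\partial_ig\otimes\partial_ig,\qquad \Phi(J)^2=\mathbb E\|\Theta_J\|_{\rm HS}^2=\sum_{i,j\in J}\mathbb E\langle\partial_ig,\partial_jg\rangle^2.\tag{5}$$
These two expressions show that $\Phi$ is increasing and subadditive.

Let $J'\subset J$, and let $z$ denote the bits outside $J'$. The Poincaré inequality on the cube, applied to each $\langle h,g\rangle$, gives
$$\operatorname{Cov}(g\mid z)\preceq\mathbb E(\Theta_J\mid z).\tag{6}$$
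Thus $\Phi(J)$ controls the variance in Lemma 5.1 when the bits outside $J$ are frozen.

We recall two known results. First, a real polynomial $h$ of degree at most $D$ on the cube satisfies [7, Theorem 3.3]
$$\sum_i|\partial_ih(x)|\le D^2\|h\|_\infty\quad\text{for every }x.\tag{7}$$
Second, a Hilbert-valued polynomial $F$ of degree at most $m$ satisfies
$$\mathbb E\|F\|^4\le9^m(\mathbb E\|F\|^2)^2,\qquad(\mathbb E\|F\|^2)^{1/2}\le3^m\,\mathbb E\|F\|.\tag{8}$$
The first inequality in (8) is Bonami's lemma [13, Chapter 9], extended to vectors by Minkowski's inequality. The second follows from it by Hölder's inequality.

**Lemma 6.1.** *We have $\sum_i\sqrt{I_i}\le C\sqrt n$. Moreover, there is $C_0\ge1$ such that, for every $J$,*
$$\Phi(J)\le C_0\max_{i\in J}\sqrt{I_i}.$$

*Proof.* We work in the span of the values of $g$, which has finite dimension. Let $\gamma$ be a standard Gaussian vector in this space, and let $M$ be a symmetric operator on it. Apply (7) to $\langle M\gamma,g\rangle$ and average over $\gamma$. For every $x$ and every $M$, we obtain
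$$\sum_i\|M\partial_ig(x)\|\le\sqrt{\pi/2}\,D^2\|M\|_{\rm HS}.\tag{9}$$
Taking $M=\mathrm{Id}$ and using (8) gives $\sum_i\sqrt{I_i}\le C\sqrt k$. The Cauchy–Schwarz inequality gives the bound $\sqrt{DP}$. This proves the first claim.

Now let $\tau=\max_{i\in J}I_i$. The polynomial $\Theta_J\partial_ig$ has degree at most $3D$. By the Cauchy–Schwarz inequality and (8),
$$\Phi(J)^2=\sum_{i\in J}\mathbb E\langle\partial_ig,\Theta_J\partial_ig\rangle\le3^{3D}\sqrt\tau\ \mathbb E\sum_{i\in J}\|\Theta_J\partial_ig\|.$$
At each point $x$, apply (9) with $M=\Theta_J(x)$. The right-hand side is then at most $C\sqrt\tau\,\mathbb E\|\Theta_J\|_{\rm HS}\le C\sqrt\tau\,\Phi(J)$. ∎

**Remark 6.1.** For two-level inputs and $C_{\mathbf u}=\operatorname{Cov}(\mathbb E(Y\mid X_{\mathbf u}))$, the lemma and (6) give
$$\|\Sigma-C_{\mathbf u}\|_{\rm HS}^2\le C_0^2\max_{i\notin\mathbf u}I_i.$$
For $k=1$ and $\mathbf u=\emptyset$, this is the influence bound of Dinur, Friedgut, Kindler and O'Donnell [5]. Example 2.1 shows that the Hilbert–Schmidt norm cannot be replaced by the trace. The averaging in (9) is the classical proof of the little Grothendieck inequality [15].

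### 6.2 Finding the influential inputs

**Lemma 6.2.** *Let $\tau\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that $\Phi(J)\le2C_0\sqrt\tau$. With $C\tau^{-1/2}\log(1/\delta)$ runs one can select a subset of $J$ such that, for each $i\in J$, the following holds with probability at least $1-\delta$:*
$$I_i>\tau/2\ \Longrightarrow\ i\text{ is selected}\ \Longrightarrow\ \tau\le2^{D+4}I_i.\tag{10}$$

*Proof.* We use random restrictions. In one trial, form $J'$ by keeping each element of $J$ independently with probability $1/2$, and draw the bits $z$ outside $J'$ uniformly. Then evaluate $g$ at $m=\lceil2C_0/\sqrt\tau\rceil$ independent pairs $(x,x')$ of independent uniform completions of $z$.

For $i\in J'$, let $U_i$ be the statistic of Lemma 5.1 built from $W=(g(x)-g(x'))x_i$. For $i\in J\setminus J'$, put $U_i=0$. When $i\in J'$, the conditional mean of $U_i$ is $\vartheta_i=\|\mathbb E(\partial_ig\mid J',z)\|^2$. Averaging over $z$ retains the sets $A$ with $A\cap J'=\{i\}$. Therefore
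$$\mathbb EU_i=\sum_{A\ni i}2^{-|A\cap J|}\|\widehat g_A\|^2\in[2^{-D}I_i,\ I_i].$$

The conditional second moment operator of $W$ is $\Gamma=2\operatorname{Cov}(g\mid J',z)$. By (6) and Jensen's inequality, $\mathbb E\|\Gamma\|_{\rm HS}^2\le4\Phi(J)^2$. Lemma 5.1 bounds the conditional mean of $U_i^2$ by $(\vartheta_i+2\|\Gamma\|_{\rm HS}/m)^2$. Hence, by (8),
$$(\mathbb EU_i^2)^{1/2}\le(\mathbb E\|\partial_ig\|^4)^{1/2}+\frac{4\Phi(J)}m\le3^DI_i+4\tau.$$

By Chebyshev's inequality, the average of $C$ independent trials is within $2^{-D-4}(I_i+\tau)$ of $\mathbb EU_i$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ such averages has this accuracy with probability at least $1-\delta$. Select $i$ when this median exceeds $2^{-D-2}\tau$.

Suppose that the median has the stated accuracy. If $I_i>\tau/2$, it is at least $2^{-D-4}(15I_i-\tau)>2^{-D-2}\tau$, so $i$ is selected. If $i$ is selected, then $2^{-D-2}\tau<2I_i+2^{-D-4}\tau$, which gives the second implication. ∎

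### 6.3 The estimator

Let $\mathcal A$ be the family of nonempty sets of bits contained in a single block. The partial variance $V_j(g)$ is the sum of the numbers $\theta_A=\|\widehat g_A\|^2$ over the sets $A\in\mathcal A$ in block $j$.

**Proposition 6.1.** *Let $\beta\in(0,1)$. A sequential procedure with at most $C_\beta\sqrt n\log(ep/n)$ runs estimates $(\theta_A)_{A\in\mathcal A}$ with expected total absolute error at most $C\beta$. The constant $C_\beta$ depends only on $b,d,\beta$.*

*Proof.* **Step 1: successive freezing.** Let $T$ be the least integer with $2^T\ge n/\beta^2$. Put
$$\tau_s=2^{-s},\qquad\delta_s=\beta^2\,\frac nP\,8^{s-T}.$$
Let $J_0$ be the set of all bits. For $s=0,\ldots,T-1$, run the selection of Lemma 6.2 on $J_s$ with parameters $\tau_s,\delta_s$. Remove the selected bits to obtain $J_{s+1}$.

Let $\Omega_s$ be the event that $\Phi(J_t)\le2C_0\sqrt{\tau_t}$ for all $t\le s$. It is determined before stage $s$. On this event, the guarantee of Lemma 6.2 holds at stage $s$.

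**Step 2: the missed bits.** Let $K_t=\{i:\tau_{t+1}<I_i\le\tau_t\}$ and $F_t=K_t\cap J_{t+1}$. By (10), $\mathbb P(\Omega_t,\ i\in F_t)\le\delta_t$. All terms of the double sum in (5) are nonnegative, so
$$\mathbb E\big[\mathbf 1_{\Omega_t}\Phi(F_t)^2\big]\le\delta_t\Phi(K_t)^2\le C_0^2\delta_t\tau_t.$$
We also have
$$J_s\subset\{i:I_i\le\tau_s\}\cup\bigcup_{t<s}F_t.\tag{11}$$
By Lemma 6.1, it follows that $\Phi(J_s)\le C_0\sqrt{\tau_s}+\sum_{t<s}\Phi(F_t)$.

If $\Omega_T$ fails, consider the first $s$ for which $\Omega_s$ fails. The last inequality shows that $\sum_{t<T}\mathbf 1_{\Omega_t}\Phi(F_t)>C_0\sqrt{\tau_T}$. By Markov's inequality,
$$\mathbb P(\Omega_T^c)\le\sum_{t<T}\sqrt{\delta_t\tau_t/\tau_T}\le\beta.\tag{12}$$

**Step 3: the remaining sets.** For $A\subset J_T$ we estimate $\theta_A$ by $0$. The resulting error is at most $\sum_{i\in J_T}I_i$. By (11) and Lemma 6.1,
$$\mathbb E\Big[\mathbf 1_{\Omega_T}\sum_{i\in J_T}I_i\Big]\le\sqrt{\tau_T}\sum_i\sqrt{I_i}+D\max_{t<T}\delta_t\le C\beta.\tag{13}$$

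**Step 4: the other sets.** For every other $A\in\mathcal A$, let $s(A)<T$ be the last $s$ such that $A\subset J_s$. Then $A$ contains a bit removed at stage $s(A)$. Each bit belongs to fewer than $2^b$ sets of $\mathcal A$, so
$$\Lambda:=\sum_A\tau_{s(A)}\le2^b\sum_{s<T}\tau_s\,|J_s\setminus J_{s+1}|.$$
A bit is removed at most once. The second implication in (10) therefore gives
$$\mathbb E[\mathbf 1_{\Omega_T}\Lambda]\le2^b\Big(2^{D+4}\sum_iI_i+P\sum_{s<T}\tau_s\delta_s\Big)\le C.\tag{14}$$

For each $s<T$, draw $\lceil4C_0\beta^{-2}\tau_s^{-1/2}\rceil$ fresh independent Pick and Freeze pairs $(x,x')$. Here $x$ is uniform, and $x'$ is obtained from $x$ by resampling the bits of $J_s$. When $s(A)=s$, estimate $\theta_A$ by the statistic $U$ of Lemma 5.1 built from
$$W=(g(x)-g(x'))\chi_A(x).$$
Since $\emptyset\ne A\subset J_s$, we have $\mathbb EW=\widehat g_A$. By (6), $\|\mathbb E(W\otimes W)\|_{\rm HS}\le2\Phi(J_s)$. On $\Omega_T$ we may thus take $\eta=\beta^2\tau_s$. Since $\sum\theta_A\le1$, the conditional expected error on these sets is at most
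$$2\sum_A\Big(\beta\sqrt{\theta_A\tau_{s(A)}}+\beta^2\tau_{s(A)}\Big)\le2\beta\sqrt\Lambda+2\beta^2\Lambda.$$
With (12), (13), (14) and Remark 3.1, this bounds the expected total error by $C\beta$.

**Step 5: the cost.** The number of runs is at most
$$C\sum_{s<T}2^{s/2}\big(\beta^{-2}+\log(P/n)+T-s\big)\le C_\beta\sqrt n\,\log(ep/n).\qquad∎$$

## 7 Case of general inputs

### 7.1 Reduction to a random grid

Let $f\in\mathcal F_d$, with arbitrary input laws. Put $K=2^b$, and draw $K$ independent copies $X_{j,1},\ldots,X_{j,K}$ of each input. Define
$$g(t_1,\ldots,t_p)=f(X_{1,t_1},\ldots,X_{p,t_p}),$$
and regard $g$ as a model whose inputs are uniform on $\{1,\ldots,K\}$. Almost surely, $g$ is bounded by $1$ and has order at most $d$. The next lemma shows that the number of levels need not grow with $p$ or $k$.

**Lemma 7.1.** *There is a constant $C_d$ such that $\mathbb E\sum_j|V_j(g)-V_j(f)|\le C_d/\sqrt K$.*

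*Proof.* For almost every value of $X$, the polynomial
$$\rho\longmapsto\sum_{\mathbf v}\rho^{|\mathbf v|}f_{\mathbf v}(X_{\mathbf v})=\sum_{\mathbf u}\rho^{|\mathbf u|}(1-\rho)^{p-|\mathbf u|}\,\mathbb E(Y\mid X_{\mathbf u})$$
has degree at most $d$ and norm at most $1$ on $[0,1]$. By Markov's inequality for polynomials, its derivative at $0$, which is $\sum_jf_j(X_j)$, has norm at most $2d^2$. Taking conditional expectations gives the same bound for every partial sum. Hence every signed sum has norm at most $4d^2$.

Averaging over the signs gives $\sum_j\|f_j(X_j)\|^2\le16d^4$ almost surely. The terms are independent, so their essential suprema $\omega_j$ satisfy $\sum_j\omega_j\le16d^4$.

Write $g=f_\emptyset+g'+g''$, where $g'$ comes from the main effects of $f$ and $g''$ from its interactions. Then $V_j(g')$ is the empirical variance of $K$ independent copies of $f_j(X_j)$. Thus $\mathbb EV_j(g')\le V_j(f)$ and
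$$\mathbb E|V_j(g')-V_j(f)|\le2\omega_j/\sqrt K.$$

The values of the components $f_{\mathbf v}$ on the grid, for distinct pairs $(\mathbf v,t_{\mathbf v})$, are orthogonal in $L^2$. Components with $j\notin\mathbf v$ do not contribute to $V_j(g'')$. Those with $j\in\mathbf v$ are averaged over $K^{|\mathbf v|-1}$ points. Consequently,
$$\mathbb E\sum_jV_j(g'')\le\sum_{|\mathbf v|\ge2}|\mathbf v|K^{1-|\mathbf v|}V_{\mathbf v}(f)\le\frac2K.$$
Finally, $|V_j(g)-V_j(g')|\le2\sqrt{V_j(g')V_j(g'')}+V_j(g'')$. Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

### 7.2 Proof of Theorems 3.1 and 3.2

**Lower bounds.** For large $n$, these are Propositions 4.1 and 4.2, since $4/15>1/4$ and $\mathcal F_1\subset\mathcal F_d$. For the remaining values of $n$, it suffices to show that one run is necessary and to decrease $c$. For a unit vector $e$, the models $\xi_1e/B$ and $\xi_2e/B$ have index vectors at distance $2$. A procedure with no runs therefore has risk at least $1$.

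**Normalization.** Put $V=\operatorname{Tr}\Sigma$. Average $\|Y-Y'\|^2/2$ over $m$ independent pairs of independent outputs, and let $\widehat V$ be the maximum of this average and $\nu$. Then $\mathbb E|\widehat V-V|\le m^{-1/2}$, and
$$\sum_{\mathbf v}\Big|\frac{\widehat V_{\mathbf v}}{\widehat V}-S_{\mathbf v}\Big|\le\frac1\nu\Big(\sum_{\mathbf v}|\widehat V_{\mathbf v}-V_{\mathbf v}|+|\widehat V-V|\Big).$$
Take $m=\lceil9/(\nu\varepsilon)^2\rceil$. It remains to estimate the partial variances with expected total error at most $2\nu\varepsilon/3$.

**Upper bound in Theorem 3.2.** Each $V_{\mathbf v}$ is the sum of the $\|c_\alpha\|^2$ over the $\alpha$ with support $\mathbf v$. Apply Proposition 5.1 with $R=n$ and $\beta$ small enough.

**Upper bounds in Theorem 3.1.** Choose $b$ so that the error in Lemma 7.1 is at most $\nu\varepsilon/3$. The grid is part of the seed, and a run of $g$ is a run of $f$. Identify $\{1,\ldots,K\}$ with $\{-1,1\}^b$.

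For the sequential bound, apply Proposition 6.1 to $g$. For the fixed design, note that $g$ has the form (1) in the Walsh basis, with $q=K-1$ and $B=1$. Apply Proposition 5.1 with $\ell=1$ and $R=n^{2/3}$. In both cases, choose $\beta$ so that $C\beta\le\nu\varepsilon/3$. ∎

**Remark 7.1.** We have not optimized the constants, which grow quickly with $d$ and $1/\varepsilon$. Two further questions are left open: the exact logarithmic factor when $1\ll k\ll p$, and the cost of the indices of order $\ell\ge2$ on the whole class $\mathcal F_d$.
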